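# Teaching a Black Box Convex Learner with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In black box Machine Teaching, a Teacher that does not know the Learner's model must lead it to a good hypothesis using few examples. In the non-realizable case, the bound of [Cicalese et al., ICML 2020] exceeds the number of errors of the best hypothesis, so it gives no savings at a constant noise rate. We show that noise is no obstacle for convex learners. Suppose the Learner minimizes a regularized sum of arbitrary nonnegative convex losses in dimension $d$, and the Teacher sees only loss values. Then $O(d^2\varepsilon^{-1}\log^2 m)$ weighted examples, out of $m$, suffice to bring the Learner within a factor $1+\varepsilon$ of its optimum on the whole dataset. The bound does not depend on the noise, the margin, the scale of the losses or the strength of the regularizer. We prove a lower bound of $\Omega(d^2\log(2m/d^2)+d/\varepsilon)$, so the exponents of $d$ and of $\varepsilon$ are each optimal. We also give a polynomial-time Teacher that sends $O(d^2\varepsilon^{-3}\log^2 m)$ examples. Both Teachers can finish with a training set of only $d+1$ examples.

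## 1 Introduction

In Machine Teaching, a Teacher picks the training data of a Learner so that it reaches a desired hypothesis from as few examples as possible. The classical theory [8] gives the Teacher full knowledge of the Learner. Dasgupta et al. [7] and Cicalese et al. [4] showed that interaction can replace this knowledge. If one of the Learner's $n$ hypotheses is correct on all $m$ examples, a Teacher that only watches the Learner's mistakes loses a factor $O(\log m\log n)$ against an informed one.

A main use of such a Teacher is to compress a training set for a model whose internals are unavailable, and real data are rarely fitted perfectly. Cicalese et al. took up this *non-realizable* case and proved the bound $O(\mathcal{TS}_k\log m\log(m+n))$. Here $k$ is the number of errors of the best hypothesis, and $\mathcal{TS}_k$ is the size of the smallest set containing $k+1$ errors of every worse one. Unless all hypotheses are optimal we have $\mathcal{TS}_k>k$, so at a constant noise rate the bound exceeds the size of the dataset. For general learners that minimize the number of errors, a polynomial overhead is in fact unavoidable (Proposition 2).

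Many learners minimize a convex loss instead. Logistic regression, support vector machines, ridge regression and quantile regression are of this kind, in whatever feature space they work. We show that a single Teacher handles all regularized convex learners, at any noise level, with a number of examples polylogarithmic in $m$.

### 1.1 Notation and Model

Let $\mathcal X$ be a set of $m$ labeled examples, and let $\varepsilon\in(0,1]$.

**Learner:** has a nonempty closed convex class $\mathcal H\subseteq\mathbb R^d$, a convex loss $\ell_e:\mathbb R^d\to[0,\infty)$ for each $e\in\mathcal X$, and a strongly convex regularizer $r:\mathbb R^d\to[0,\infty)$.

**Teacher:** knows $d$, but not $\mathcal H$, the functions $\ell_e$, or $r$.

The regularizer may be arbitrarily weak. We write $\ell(h)=(\ell_e(h))_{e\in\mathcal X}$ and
$$J(h)=r(h)+\sum_{e}\ell_e(h).$$
Let $h^*$ minimize $J$ over $\mathcal H$, and let $\mathrm{OPT}=J(h^*)$. We assume $\mathrm{OPT}>0$, since otherwise the Learner finds $h^*$ with no examples.

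In each round the Teacher sends weights $w\in[0,\infty)^{\mathcal X}$, and the Learner computes
$$h[w]=\arg\min_{h\in\mathcal H}\ \big(r(h)+\langle w,\ell(h)\rangle\big).$$
The Teacher observes the losses $\ell(h[w])$ and the minimum value $F(w)$, and hence also $r(h[w])$. It sees no parameters, features or gradients. It *succeeds* if the final hypothesis has $J\le(1+\varepsilon)\mathrm{OPT}$. Any earlier hypothesis can be made final by resending its weights.

An example is *sent* if it ever has positive weight, and the cost of the Teacher is the number of distinct examples sent. As in [4, Section 4], the Learner is retrained in every round. Weights are allowed as in [9] and in the coreset literature.

The number of rounds, but not the number of examples, will depend on a condition number. Set
$$M=6m^4,\qquad \mathcal H_0=\{h\in\mathcal H: r(h)\le M\cdot\mathrm{OPT}\}.$$
The set $\mathcal H_0$ is compact, so $r$ and the losses have a common Lipschitz constant $G$ on it. If $r$ is $\lambda$-strongly convex, the Teacher is given some $\kappa\ge\max\{2,\,G^2/(\lambda\,\mathrm{OPT})\}$. We write $\log$ for the logarithm in base 2.

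### 1.2 Contributions and Related Work

Our main result is a Teacher that succeeds with high probability against every convex Learner and sends $O(d^2\varepsilon^{-1}\log^2m)$ examples (Theorem 1). Its number of rounds is exponential in $d$. A second Teacher runs in polynomial time and sends $O(d^2\varepsilon^{-3}\log^2m)$ examples (Theorem 2). Both can end with a training set of $d+1$ examples (Proposition 1).

Every Teacher needs $\Omega(d^2\log(2m/d^2)+d/\varepsilon)$ examples, however many rounds it uses (Theorem 3). Up to logarithmic factors, the cost of teaching is therefore $d^2$ for fixed $\varepsilon$ and $1/\varepsilon$ for fixed $d$. When both parameters vary, a gap between $d^2+d/\varepsilon$ and $d^2/\varepsilon$ remains.

The main difficulty is that the Teacher cannot tell a loss that should be corrected from one that is noise. We get around this by first computing a *target loss* for every example. The Teacher collects hypotheses that are nearly optimal once a few examples are disregarded, and it makes sure that no example is disregarded often. Each of these hypotheses, and their average, may be arbitrarily bad on the whole dataset. Nevertheless, Helly's theorem gives a single hypothesis that meets the trimmed averages of their losses on all examples at once (Lemma 5). These averages sum to about $\mathrm{OPT}$ at most, and teaching them is a realizable problem.

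Several ingredients come from earlier work. Reweighting and bases are due to Clarkson [5], whose method minimizes a *maximum* of convex functions by solving small subproblems. Theorems 1 and 2 are counterparts for *sums*, where all the examples may matter at the optimum. Sampling only the weight increments comes from online set cover [1], and its analysis against an adaptive Learner from [4, 7]. Lemma 5 is a real-valued relative of the projection of majority votes through the Helly number in [2]. Section 3 uses importance sampling, as in [11].

Hanneke et al. [9] show that $d+1$ weighted examples reproduce the minimizer of a sum of strictly convex losses, but their selector knows the losses. The black box Teacher of [12] addresses a linear Learner that takes gradient steps. Coresets that preserve the loss of every hypothesis need structural assumptions [10] or substantial regularization [6], and small ones do not exist for logistic regression in general [14]. AutoCoreset [13] has essentially our access to the Learner. Its guarantee covers the loss vectors already observed and their convex combinations, and does not bound the distance to the optimum. To our knowledge, no earlier method with this access has a relative-error guarantee for all convex learners.

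## 2 Teaching a Convex Learner

**Theorem 1.** *For every convex Learner, algorithm $\mathcal A_{\rm trim}$ (Figure 2) sends $O(d^2\varepsilon^{-1}\log^2m)$ examples and succeeds with probability at least $1-1/m$. It uses $(d\varepsilon^{-1}\log m)^{O(d)}\log\kappa$ rounds.*

If $m<3d/\varepsilon$, the Teacher sends every example with weight 1, so assume $m\ge 3d/\varepsilon$. We use two accuracy parameters,
$$\xi=\frac1{\lceil 6/\varepsilon\rceil},\qquad \eta=\frac{\xi^2}{M^3\kappa}.$$
The lemmas of this section also hold for smaller $\xi$ with $1/\xi$ an integer.

### 2.1 Steering the Learner

We first show that weights let the Teacher impose soft bounds on individual losses.

A *target* is a vector $z\in[0,\infty]^{\mathcal X}$, and its *support* is the set of its finite coordinates. The target $z|S$ equals $z$ on $S$ and $\infty$ elsewhere. Define
$$v_z(h)=\max_e\,(\ell_e(h)-z_e)_+,\qquad P_z(h)=r(h)+M\,v_z(h).$$
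Let $h_z$ be the unique minimizer of $P_z$ over $\mathcal H$, and let $\mathrm{val}(z)=P_z(h_z)$. Since $M\ge m$, every finite target $y$ satisfies
$$J(h_y)\le \mathrm{val}(y)+\sum_e y_e.\tag{1}$$

Comparing with $h^*$ gives $\mathrm{val}(z)\le M\cdot\mathrm{OPT}$, and also $F(w)\le M\cdot \mathrm{OPT}$ whenever $\|w\|_1\le M$. So $h_z$ and these $h[w]$ lie in $\mathcal H_0$.

Two hypotheses are *$\delta$-close* if their values of $r$, and of every $\ell_e$, differ by at most $\delta\,\mathrm{OPT}$. Let $g$ be $r$ plus a convex function, and suppose its minimizer $h'$ over $\mathcal H$ lies in $\mathcal H_0$. Then $g(h)\ge g(h')+\frac\lambda2\|h-h'\|^2$ on $\mathcal H$. Hence, for $h\in\mathcal H_0$,
$$g(h)\le g(h')+\gamma\,\mathrm{OPT}\quad\Longrightarrow\quad h\text{ and }h'\text{ are }\sqrt{2\gamma\kappa}\text{-close}.\tag{2}$$

**Lemma 1.** *Let $z$ have support $S$ and finite entries at most $M^4\mathrm{OPT}$. There is a procedure $\mathrm{Steer}(z)$ that sends only examples of $S$ and makes the Learner return a hypothesis $\eta$-close to $h_z$. It takes $O(1+|S|^2\log(m\kappa/\eta))$ rounds.*

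*Proof.* If $S$ is empty, send $w=0$. Otherwise let $\Delta=\{w\in[0,\infty)^S:\|w\|_1\le M\}$ and $D(w)=F(w)-\langle w,z\rangle$, with inner products taken over $S$. We have
$$P_z(h)=\max_{w\in\Delta}\ \big(r(h)+\langle w,\ell(h)-z\rangle\big),$$
so the minimax theorem gives $\max_\Delta D=\mathrm{val}(z)$. The function $D$ is concave and $|D|\le M^5\mathrm{OPT}$ on $\Delta$. One round reveals both $D(w)$ and the supergradient $\ell(h[w])-z$.

The ellipsoid method [3, Theorem 2.4] (bisection, if $|S|=1$) has the following guarantee. For a concave function bounded by $U$ in absolute value on $\Delta$, the best of $O(|S|^2\log(2|S|/\delta))$ queried points is within $\delta U$ of the maximum. The method does not need to know $U$.

Take $\gamma=\eta^2/(2\kappa)$ and $\delta=\gamma/M^5$. We obtain $w$ with $D(w)\ge\mathrm{val}(z)-\gamma\,\mathrm{OPT}$. For $g=r+\langle w,\ell-z\rangle$ this gives
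$$g(h_z)\le\mathrm{val}(z)\le g(h[w])+\gamma\,\mathrm{OPT}.$$
By (2), $h[w]$ is $\eta$-close to $h_z$. □

The sublevel sets of convex losses can have unbounded VC dimension even in the plane. We control the hypotheses $h_z$ through Helly's theorem instead: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

**Lemma 2.** *Every target $z$ has a basis, that is, a subset $B$ of its support with $|B|\le d+1$, $\mathrm{val}(z|B)=\mathrm{val}(z)$ and $h_{z|B}=h_z$.*

*Proof.* We may assume the support is nonempty. For $e$ in the support, consider the convex set $\{h\in\mathcal H:P_{z|\{e\}}(h)<\mathrm{val}(z)\}$. These sets have no common point. So at most $d+1$ of them, indexed by $B$, have none, which means $\mathrm{val}(z|B)\ge\mathrm{val}(z)$. As $P_{z|B}(h_z)\le\mathrm{val}(z)$, the unique minimizer of $P_{z|B}$ is $h_z$. □

For a finite target $y$ and $S\subseteq\mathcal X$, let
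$$\mathrm{wrong}(y,S)=\{e\in\mathcal X:\ \ell_e(h_{y|S})>y_e+v_{y|S}(h_{y|S})\}.$$
This set is disjoint from $S$, and it equals $\mathrm{wrong}(y,B)$ for a basis $B$ of $y|S$. So for fixed $y$ it takes at most $(m+1)^{d+1}$ values.

### 2.2 Known Target Losses

All our algorithms run the following *reweighting loop*. It has a parameter $\rho\le1/2$, with $1/\rho$ an integer, and lasts $R=\lceil2\log m\rceil/\rho$ iterations.

A *cut* for a distribution $p$ on $\mathcal X$ is a vector $\theta\in[0,1]^{\mathcal X}$ with $\langle p,\theta\rangle=\rho$. Given scores on the examples, the *top cut* goes through them in nonincreasing order of score and sets $\theta_e=1$ until the mass $\rho$ is used up. The last example may be taken fractionally.

The loop starts from the uniform distribution $p^1$. In iteration $t$ a cut $\theta^t$ for $p^t$ is chosen, and we set
$$p^{t+1}_e=\frac{p^t_e(1+\theta^t_e)}{1+\rho},\qquad q^t_e=\frac{p^t_e\theta^t_e}{\rho}.$$
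The loop also keeps a sample. Let $L=\lceil(d+3)\ln(m+1)\rceil$. The set $S^1$ consists of $L/\rho$ independent draws from $p^1$, and $S^{t+1}$ adds to $S^t$ another $L$ draws from the distribution $q^t$. In total $O(d\rho^{-1}\log^2m)$ examples are drawn.

**Lemma 3.** *The following hold however the cuts depend on earlier draws.*

*(a) For all $e$ and $t$, we have $\sum_{u\le R}\theta^u_e\le2\rho R$ and $p^t_e\ge 2/M$.*

*(b) Fix a finite target $y$ before the loop. With probability at least $1-1/m^2$, we have $p^t(\mathrm{wrong}(y,S^t))\le\rho$ for all $t$.*

*Proof.* (a) Since $1+\theta\ge2^\theta$ on $[0,1]$,
$$1\ge p_e^{R+1}\ge 2^{\sum_u\theta^u_e}\exp(-\rho R)/m .$$
Hence $\sum_u\theta_e^u\le\log m+1.45\rho R\le2\rho R$. Also $p^t_e\ge\exp(-\rho R)/m\ge1/(3m^4)=2/M$.

(b) We follow the idea of [4, Lemmas 2 and 3]. Fix $A\subseteq\mathcal X$, and let $\pi_i$ be the probability that the $i$-th draw falls in $A$, given the past. Since $(1-\pi)\exp(\pi)\le1$, the process
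$$\mathbf 1[\text{the first } j\text{ draws miss }A]\cdot\exp\Big(\sum_{i\le j}\pi_i\Big)$$
is a nonnegative supermartingale that starts at 1. So it ever reaches $\exp(L)$ with probability at most $\exp(-L)$.

Since $p^{u+1}\le p^u+\rho q^u$, the $\pi_i$ of the draws that form $S^t$ add up to at least $Lp^t(A)/\rho$. Thus the probability that some $t$ has both $A\cap S^t=\emptyset$ and $p^t(A)>\rho$ is at most $\exp(-L)$. A union bound over the $(m+1)^{d+1}$ possible sets $\mathrm{wrong}(y,\cdot)$ finishes the proof. □

Figure 1 shows how to teach when a target loss is known for every example.

> **Algorithm $\mathcal A_{\rm fit}(y)$**
>
> 1. Run the reweighting loop with $\rho=\frac1{4(d+1)}$. In iteration $t$:
>    - Let $h_t=\mathrm{Steer}(y|S^t)$.
>    - Let $\theta^t$ be the top cut for the scores $\ell_e(h_t)-y_e$.
> 2. Return the $h_t$ with the smallest $J(h_t)$.

*Figure 1: Teaching a given vector of target losses.*

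**Lemma 4.** *$\mathcal A_{\rm fit}(y)$ sends $O(d^2\log^2m)$ examples. If all entries of $y$ are at most $M^4\mathrm{OPT}$, then with probability at least $1-1/m^2$ its output has*
$$J\le\mathrm{val}(y)+\sum_ey_e+\xi\,\mathrm{OPT}.$$

*Proof.* Only drawn examples are sent, which gives the first claim. Assume the event of Lemma 3(b), and let $B$ be a basis of $y$. By Lemma 3(a), $\sum_t\sum_{e\in B}\theta^t_e\le R/2$. So in some iteration $t$ we have $\theta^t_e<1$ for all $e\in B$. Let $h=h_{y|S^t}$ and $v=v_{y|S^t}(h)$.

We claim that $\ell_e(h)-y_e\le v+2\eta\,\mathrm{OPT}$ for all $e\in B$. Suppose this fails for $e$. As $h_t$ is $\eta$-close to $h$, every $e'$ whose score is at least that of $e$ has $\ell_{e'}(h)-y_{e'}>v$. All these examples lie in $\mathrm{wrong}(y,S^t)$, so their total mass is at most $\rho$. Then $\theta^t_e=1$, a contradiction.

By the claim,
$$P_{y|B}(h)\le\mathrm{val}(y|S^t)+2M\eta\,\mathrm{OPT}\le\mathrm{val}(y|B)+2M\eta\,\mathrm{OPT},$$
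where we used $\mathrm{val}(y|S^t)\le\mathrm{val}(y)=\mathrm{val}(y|B)$. By (2), $h$ is $(2\xi/M)$-close to $h_{y|B}=h_y$. Hence $h_t$ is $(3\xi/M)$-close to $h_y$. Since $3(m+1)\le M$, we get $J(h_t)\le J(h_y)+\xi\,\mathrm{OPT}$. Now apply (1). □

### 2.3 Non-realizable Case

It remains to find a target $y$ for which $\mathrm{val}(y)+\sum_ey_e$ is close to $\mathrm{OPT}$.

**Finding the scale.** Let $K$ be the value of $J$ at the output of $\mathcal A_{\rm fit}(0)$. We always have $K\ge\mathrm{OPT}$. By Lemma 4, with probability at least $1-1/m^2$,
$$K\le(M+1)\,\mathrm{OPT}.\tag{3}$$
Let the grid $\mathcal G$ consist of the numbers $\xi KM^{-3}(1+\xi)^i$, for $i=0,1,\dots$, up to the first one that is at least $M^2K$. It has $O(\xi^{-1}\log(m/\xi))$ points. For $a\in[0,M^2K]$, let $\mathrm{up}(a)$ be the least grid point that is at least $a$. Under (3), all grid points are at most $M^4\mathrm{OPT}$, and
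$$\mathrm{up}(a)\le(1+\xi)a+\xi\,\mathrm{OPT}/M.\tag{4}$$

**Trimming.** From now on the main loop has $\rho=\frac{\xi}{2(d+1)}$. The *trimmed objective* for a distribution $p$ is
$$J_p(h)=r(h)+\min_{\theta}\sum_e(1-\theta_e)\ell_e(h),$$
where $\theta$ ranges over the cuts for $p$. This is a fractional knapsack problem, so the minimum is attained by the top cut for the scores $\ell_e(h)/p_e$. The trimmed objectives of two $\eta$-close hypotheses differ by at most $(m+1)\eta\,\mathrm{OPT}\le\xi\,\mathrm{OPT}$.

> **Algorithm $\mathcal A_{\rm trim}$**
>
> 1. Run $\mathcal A_{\rm fit}(0)$ to obtain $K$ and $\mathcal G$.
> 2. Run the reweighting loop with $\rho=\frac{\xi}{2(d+1)}$. In iteration $t$:
>    - Call $\mathrm{Steer}(z)$ for every $z$ that is supported on at most $d+1$ examples of $S^t$ and has its finite entries in $\mathcal G$.
>    - Among the resulting hypotheses, let $h_t$ minimize $J_{p^t}$.
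>    - Let $\theta^t$ be the top cut for the scores $\ell_e(h_t)/p^t_e$.
> 3. For every $e$, set $y_e=\frac1{(1-\xi)R}\sum_{t}(1-\theta^t_e)\,\ell_e(h_t)$.
> 4. Return $\mathcal A_{\rm fit}(y)$.

*Figure 2: The Teacher for the non-realizable case.*

The next lemma is the heart of the argument. It holds however the hypotheses $h_t\in\mathcal H$ are chosen.

**Lemma 5 (Trimmed averages are achievable).** *The target $y$ of Step 3 satisfies*
$$\mathrm{val}(y)+\sum_ey_e\le\frac1{(1-\xi)R}\sum_tJ_{p^t}(h_t).$$

*Proof.* Treat the regularizer as an extra example that is never trimmed. That is, put $\ell_0=r$ and $\theta^t_0=0$, and define $y_0$ by the formula of Step 3. The right-hand side of the lemma equals $y_0+\sum_{e\in\mathcal X}y_e$, so we must show that $\mathrm{val}(y)\le y_0$.

Consider the convex sets $C_e=\{h\in\mathcal H:\ell_e(h)\le y_e\}$ for $e\in\mathcal X\cup\{0\}$. Take a nonempty set $B$ of at most $d+1$ indices, and let $a_t=\min_{e\in B}(1-\theta_e^t)\ge0$. By Lemma 3(a),
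$$\sum_ta_t\ge R-\sum_{e\in B}\sum_t\theta^t_e\ge R-2(d+1)\rho R=(1-\xi)R.$$
Let $c_B=\sum_ta_th_t/\sum_ta_t\in\mathcal H$. For $e\in B$, convexity and nonnegativity give
$$\ell_e(c_B)\le\frac{\sum_ta_t\ell_e(h_t)}{\sum_ta_t}\le\frac{\sum_t(1-\theta^t_e)\ell_e(h_t)}{(1-\xi)R}=y_e.$$
So every $d+1$ or fewer of the sets $C_e$ intersect. By Helly's theorem, some $c$ lies in all of them. Then $\mathrm{val}(y)\le P_y(c)=r(c)\le y_0$. □

**Lemma 6.** *Condition on an outcome of Step 1 that satisfies (3). With probability at least $1-1/m^2$, we have $J_{p^t}(h_t)\le(1+3\xi)\mathrm{OPT}$ for all $t$.*

*Proof.* Let $y^*_e=\mathrm{up}(\ell_e(h^*))$. The Teacher does not know this target, but it is fixed before the loop starts. So we may assume the event of Lemma 3(b) for $y^*$.

Fix $t$, and let $h=h_{y^*|S^t}$ and $v=v_{y^*|S^t}(h)$. Since $h^*$ meets all the targets $y^*_e$, we have $r(h)+Mv\le r(h^*)$. The set $\mathrm{wrong}(y^*,S^t)$ has mass at most $\rho$, so some cut equals 1 on all of it. Using this cut and (4),
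$$J_{p^t}(h)\le r(h)+\sum_e(y^*_e+v)\le r(h^*)+\sum_ey^*_e\le(1+2\xi)\mathrm{OPT}.$$
By Lemma 2, $h=h_z$ for one of the targets $z$ tried in iteration $t$. Steering adds at most $\xi\,\mathrm{OPT}$ to the trimmed objective. □

*Proof of Theorem 1.* Suppose that (3) and the event of Lemma 6 hold. By Lemma 5,
$$\mathrm{val}(y)+\sum_ey_e\le\frac{1+3\xi}{1-\xi}\,\mathrm{OPT}\le(1+5\xi)\mathrm{OPT}.$$
So Lemma 4 applies in Step 4 and gives $J\le(1+6\xi)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. The total failure probability is at most $3/m^2\le1/m$.

Step 2 sends $O(d\rho^{-1}\log^2m)=O(d^2\varepsilon^{-1}\log^2m)$ examples, which dominates Steps 1 and 4. Each of its iterations tries at most $(|S^t||\mathcal G|+1)^{d+1}$ targets. Together with Lemma 1, this gives the bound on the rounds. □

## 3 A Polynomial-Time Teacher

The only expensive part of $\mathcal A_{\rm trim}$ is the search for $h_t$. We now leave that search to the Learner, by sending it importance weights.

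**Theorem 2.** *There is a Teacher that, for every convex Learner, sends $O(d^2\varepsilon^{-3}\log^2m)$ examples and succeeds with probability at least $3/4$. It uses $\mathrm{poly}(d,1/\varepsilon,\log m)\cdot\log\kappa$ rounds and $\mathrm{poly}(m,\log\kappa)$ arithmetic operations.*

Since $J$ is observed, the best of $j$ independent runs fails with probability at most $4^{-j}$.

Let $\xi=1/\lceil C_1/\varepsilon\rceil$, $\rho=\frac{\xi}{2(d+1)}$ and $s=\lceil C_2\,d\,\xi^{-1}\log m\rceil/\rho$, where $C_1$ and $C_2$ are large absolute constants. If $s>m$ the Teacher can afford to send everything, so assume $s\le m$. The algorithm is given in Figure 3.

> **Algorithm $\mathcal A_{\rm fast}$**
>
> Run $\mathcal A_{\rm trim}$ with Step 2 replaced as follows. The sets $S^t$ are not drawn, and the $R$ iterations are split into *epochs* of $d+1$ consecutive iterations. In iteration $t$, *adding* an example $e$ means increasing $w_e$ by $1/(sp^t_e)$. Iteration $t$ is:
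>
> 1. If $t$ starts an epoch, set $w=0$ and add $s$ independent draws from $p^t$.
> 2. Send the current weights $w^t=w$.
> 3. Let $z^t_e=\mathrm{up}(\ell_e(h[w^t]))$ if $w^t_e>0$, and $z^t_e=\infty$ otherwise. Let $h_t=\mathrm{Steer}(z^t)$.
> 4. Let $\theta^t$ be the top cut for the scores $\ell_e(h_t)/p^t_e$.
> 5. Add $\rho s$ independent draws from $q^t$.

*Figure 3: The polynomial-time Teacher.*

An epoch makes at most $2s$ draws, so Lemma 3(a) gives $\|w^t\|_1\le M$. Every positive weight is at least $1/s$. Hence the losses rounded in item 3 are at most $sF(w^t)\le M^2K$, and $z^t$ is well defined.

The purpose of item 3 is to replace $h[w^t]$, which may overfit, by a member of a small class. Let $\mathcal N$ be the set of all $h_z$ where $z$ has at most $d+1$ finite entries, all in $\mathcal G$. This class is fixed before the loop, and $|\mathcal N|=m^{O(d)}$. By Lemma 2, $h_{z^t}\in\mathcal N$.

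The weights within an epoch depend on the Learner's replies and are biased. The next two lemmas give the one-sided bounds that we need.

**Lemma 7.** *With probability at least $1-1/m^2$, for all $t$ and all $h\in\mathcal N$,*
$$(1-\xi)^2J_{p^t}(h)\le r(h)+\langle w^t,\ell(h)\rangle.$$

*Proof.* Fix $h\in\mathcal N$, a number $a>0$, and an iteration $t$ whose epoch starts at $t_0$. Write $f=\ell(h)$, and define
$$\mu_u=\sum_e\min\{f_e,\,ap^u_e\},\qquad\psi_t(a)=\mu_t-a\rho.$$

For each draw that contributes to $w^t$, say a draw of $e$ in iteration $u$, put $Y=\min\{f_e/(ap^u_e),\,1\}$. Then
$$\langle w^t,f\rangle\ge\frac as\sum Y.$$
Let $\Sigma$ be the sum of the conditional means of these variables, each given the past.

The first $s$ draws contribute $s\mu_{t_0}/a$ to $\Sigma$. The draws from $q^u$ contribute at least
$$s\sum_{e:\,f_e>ap^u_e}p^u_e\theta^u_e\ \ge\ s(\mu_{u+1}-\mu_u)/a.$$
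The inequality holds because $p^{u+1}_e\le p^u_e(1+\theta^u_e)$, and because the terms of $\mu_u$ with $f_e\le ap^u_e$ cannot grow. Summing over $u$ gives $\Sigma\ge s\mu_t/a$.

For $Y\in[0,1]$ we have $\exp(-2\xi Y)\le1-2\xi(1-\xi)Y$. Applying this draw by draw gives
$$\mathbb E\exp\Big(2\xi\big[(1-\xi)\Sigma-\textstyle\sum Y\big]\Big)\le1.$$
If $\langle w^t,f\rangle<(1-\xi)\psi_t(a)$, the bracket exceeds $(1-\xi)\rho s$. By Markov's inequality,
$$\Pr\big(\langle w^t,f\rangle<(1-\xi)\psi_t(a)\big)\le\exp(-\xi\rho s).\tag{5}$$

Apply (5) to all $h\in\mathcal N$, all $t$, and all $a=f_e(1+\xi)^i$ with $f_e>0$ and $1\le(1+\xi)^i\le M$. There are $m^{O(d)}$ such triples, and $\xi\rho s\ge C_2\,d\log m$. So with probability at least $1-1/m^2$ none of these events occurs.

Assume this. Given $h$ and $t$, let $\theta$ be the top cut for the scores $f_e/p^t_e$. Let $a^*$ be the smallest score of an example with $\theta_e>0$. Examples with a larger score have $\theta_e=1$, so
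$$J_{p^t}(h)-r(h)=\sum_e(1-\theta_e)\min\{f_e,\,a^*p^t_e\}=\psi_t(a^*).$$
If $a^*=0$ this is zero and we are done. Otherwise $a^*\in[f_e,Mf_e]$ for some $e$, so one of the values $a$ above lies in $[a^*/(1+\xi),\,a^*]$. The function $\psi_t$ is concave with $\psi_t(0)=0$, so $\psi_t(a)\ge(1-\xi)\psi_t(a^*)$. Therefore $\langle w^t,f\rangle\ge(1-\xi)^2\psi_t(a^*)$. □

**Lemma 8.** *The average $\bar F=\frac1R\sum_tF(w^t)$ satisfies $\mathbb E\bar F\le(1+\xi)\mathrm{OPT}$.*

*Proof.* In conditional expectation, the first $s$ draws of an epoch add 1 to $w_e$, and the draws from $q^u$ add $\theta^u_e$. The draws from $q^u$ are present in at most $d+1$ of the vectors $w^t$. By Lemma 3(a),
$$\frac1R\sum_t\mathbb E\,w^t_e\le1+2(d+1)\rho=1+\xi.$$
The lemma follows from $F(w^t)\le r(h^*)+\langle w^t,\ell(h^*)\rangle$. □

*Proof of Theorem 2.* Assume (3) and the event of Lemma 7. Fix $t$ and let $h=h_{z^t}$. Since $h[w^t]$ meets the targets $z^t$, we have $P_{z^t}(h)\le r(h[w^t])$. Using $\|w^t\|_1\le M$ and (4),
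$$r(h)+\langle w^t,\ell(h)\rangle\le P_{z^t}(h)+\sum_{e:\,w^t_e>0}w^t_ez^t_e\le(1+\xi)F(w^t)+\xi\,\mathrm{OPT}.$$
By Lemma 7, and because $h_t$ is $\eta$-close to $h$,
$$J_{p^t}(h_t)\le\frac{(1+\xi)F(w^t)+\xi\,\mathrm{OPT}}{(1-\xi)^2}+\xi\,\mathrm{OPT}.$$
Since $F(w^t)\le M\cdot\mathrm{OPT}$, Lemma 5 shows that the entries of $y$ are at most $M^4\mathrm{OPT}$. So Lemma 4 applies in Step 4.

Let $E$ be the event that (3), Lemma 7 and this use of Lemma 4 all hold. Then $\Pr(E)\ge1-3/m^2\ge1-\xi$. On $E$, by Lemma 5, the output $\hat h$ satisfies
$$J(\hat h)\le(1+O(\xi))\bar F+O(\xi)\mathrm{OPT}.$$
Lemma 8 now gives
$$\mathbb E\big[(J(\hat h)-\mathrm{OPT})\mathbf 1_E\big]\le(1+O(\xi))\mathrm{OPT}-(1-\xi)\mathrm{OPT}=O(\xi)\mathrm{OPT}.$$
The variable on the left is nonnegative. By Markov's inequality, the Teacher fails with probability at most $O(\xi/\varepsilon)+\xi$, which is at most $1/4$ for large $C_1$.

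There are $O(\xi^{-1}\log m)$ epochs, each with at most $2s=O(d^2\xi^{-2}\log m)$ draws. This gives the number of examples. The bounds on rounds and operations follow from Lemma 1. □

## 4 Small Teaching Sets

Cicalese et al. [4, Section 4] use extra rounds to remove redundant examples. Here extra rounds bring the final training set down to $d+1$ examples, the size that an informed Teacher obtains from Carathéodory's theorem [9].

**Proposition 1.** *The Teachers of Theorems 1 and 2 can be made to finish with a weight vector that has at most $d+1$ positive entries. No further examples are needed, and the bounds on the rounds keep their form.*

*Proof.* We modify $\mathrm{Steer}(z)$ so that its final weights have this property. Let $\gamma=\eta^2/(8m\kappa)$. For any subset $B$ of the support of $z$, the proof of Lemma 1 yields an estimate of $\mathrm{val}(z|B)$ from below, with error at most $\gamma\,\mathrm{OPT}$.

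Start with $B$ equal to the support. While $|B|>d+1$, delete the example whose removal leaves the largest estimate. By Lemma 2 some deletion preserves the value, so the chosen one loses at most $\gamma\,\mathrm{OPT}$. At the end,
$$P_{z|B}(h_z)\le\mathrm{val}(z)\le\mathrm{val}(z|B)+m\gamma\,\mathrm{OPT}.$$
By (2), $h_z$ and $h_{z|B}$ are $(\eta/2)$-close. Finally, steer to $h_{z|B}$ with accuracy $\eta/2$.

Both Teachers output a result of $\mathrm{Steer}$, except when they send the whole dataset. In that case they observe $z=\ell(h^*)$. By (1) we have $h_z=h^*$, so they can finish with $\mathrm{Steer}(z)$. □

## 5 Lower Bounds

### 5.1 Convex Learners

**Theorem 3.** *Let $d\ge2$ and $m\ge\max\{d^2,d/\varepsilon\}$. Suppose a Teacher sends at most $Q$ examples and succeeds with probability at least $1/2$ against every convex Learner, using any number of rounds. Then*
$$Q=\Omega\big(d^2\log(2m/d^2)+d/\varepsilon\big).$$

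We prove the two terms separately. In each case the Learner is drawn from a finite family, and the Teacher is given a $\kappa$ valid for the whole family. By averaging, we may assume that the Teacher is deterministic. Unused examples have zero loss, and unused coordinates are fixed at zero.

*Proof of the first term.* The construction has about $d/2$ stages. Each stage stays invisible until one key example of the previous stage is sent. Finding a key takes $\Omega(d)$ separate searches, and all stages share the coordinates that hide their keys.

**The Learner.** Let $n=\lfloor d/2\rfloor$ and $b=\lfloor m/n^2\rfloor\ge2m/d^2$. A hypothesis is a pair $(x,u)\in[0,1]^n\times[0,nb]^n$, and we put $x_0=1$. For $k=1,\dots,b$, let
$$\phi_k(\tau)=\begin{cases}\exp(-\tau)&\text{if }\tau\le k-1,\\ \exp(1-k)\,(k-\tau)_+&\text{if }\tau\ge k-1.\end{cases}$$
This function is convex and nonincreasing. It is at most $\exp(-\tau)$, and it vanishes exactly when $\tau\ge k$.

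Stage $j\in\{1,\dots,n\}$ has $n$ groups $X_{j1},\dots,X_{jn}$ of $b$ examples each. The examples of each group receive the ranks $1,\dots,b$ in uniformly random order. The example of rank $k$ in $X_{ji}$ has loss
$$\Big(\phi_k\big(u_i+x_j-(j-1)b\big)-\exp(nb)\,(1-x_{j-1})\Big)_+ .$$
There is one exception per stage. In a uniformly random group of stage $j$, the example of rank $b$ is the *key*, and in its loss $u_i$ is replaced by $\min\{u_i,\,jb-1\}$. All random choices are independent, and all losses are convex.

If $x_{j-1}=0$, every loss of stage $j$ vanishes. The point with all $x_j=1$ and all $u_i=nb$ has zero total loss. Conversely, if $x_{j-1}=1$ and the key of stage $j$ has zero loss, then $x_j=1$. So zero total loss forces $x_n=1$. By compactness there is a $\sigma>0$, common to the whole family, such that the total loss is at least $\sigma$ whenever $x_n=0$.

Take
$$r=\beta\big(2n^2b\,\|x\|_1+\|x\|_2^2+\|u\|_2^2\big),$$
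with $\beta>0$ so small that $r<\sigma/2$ on $\mathcal H$. Then $\mathrm{OPT}<\sigma/2$, so success requires $x_n>0$.

**Claim.** *Suppose the key of stage $j$ has not been sent. Let $k_i$ be the highest rank sent in $X_{ji}$, or 0 if nothing was sent there. Then the returned hypothesis has $x_j=\dots=x_n=0$, and $u_i\le(j-1)b+k_i$ for all $i$.*

To prove the claim, we exhibit moves that lower $r$ and increase no loss of a sent example.

- If $x_j>0$, replace every $u_i$ by $\min\{u_i+x_j,\,nb\}$ and set $x_j=0$. For a sent example of stage $j$, the argument of $\phi_k$ is unchanged or is at least $b$. Losses in other stages do not increase. The term $\|u\|_2^2$ grows by at most $2n^2b\,x_j$, so $r$ decreases.
- Once $x_j=0$, set $x_{j+1},\dots,x_n$ to zero. All losses in later stages become zero, and no other loss changes.
- Finally, if $u_i>(j-1)b+k_i$, lower it to that value. The losses of sent examples in stages up to $j$ are constant in $u_i$ above this value.

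This proves the claim. In particular, a successful Teacher must send all $n$ keys.

**The cost of one key.** Fix $j$ and condition on all other stages. While the key of stage $j$ is unsent, the claim shows that all examples of $X_{ji}$ with rank above $k_i$ have the same loss. This includes the key, because in its group $k_i\le b-1$ and so $u_i\le jb-1$.

Hence, until the key is sent, the interaction coincides with the one in which stage $j$ has no key. That keyless interaction does not depend on which group holds the key. In it we may let the Teacher pick examples one at a time, and tell it all the ranks up to $k_i$ in each group. This information determines the Learner's replies.

In a given group, let $g=b-k_i$. Picking an example of unknown rank replaces $g$ by a uniform value $g'\in\{0,\dots,g-1\}$, and
$$\mathbb E\,(g'+1)^{-1/2}\le 2g^{-1/2}\le3(g+1)^{-1/2}.$$
So rank $b$ is found within $c$ picks in this group with probability at most $3^c/\sqrt b$. Let $c$ be the largest nonnegative integer with $3^c\le\sqrt b/16$, or $c=0$ if there is none. In both cases the probability is at most $1/16$, and $c+1=\Omega(\log b)$.

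Consider the first $Q_0=n(c+1)/16$ picks in stage $j$. At most $n/16$ groups receive more than $c$ of them. So the expected number of groups whose rank-$b$ example is picked is at most $n/8$.

Call stage $j$ *cheap* if its key is sent and at most $Q_0$ of its examples are sent in total. Since the key lies in a uniformly random group, each stage is cheap with probability at most $1/8$. If $Q\le nQ_0/2$, success requires at least $n/2$ cheap stages. By Markov's inequality this has probability at most $1/4$. Therefore $Q>nQ_0/2=\Omega(d^2\log b)$. □

*Proof of the second term.* We may assume $\varepsilon\le1/4$, since otherwise the first term dominates. Let $b=\lfloor1/(4\varepsilon)\rfloor$, $\mathcal H=[0,1]^d$ and $r(h)=\|h\|_2^2/8$. Form $d$ blocks of $b$ examples. In block $j$, one uniformly random *hidden* example has loss $|1-h_j|$, and the others have constant loss 1.

We have $\mathrm{OPT}\le d(b-1)+d/8$, so $(1+\varepsilon)\mathrm{OPT}\le d(b-1)+d/2$. Until the hidden example of block $j$ is sent, $h_j=0$ and all losses in the block equal 1. So success requires sending at least $d/2$ hidden examples, and the replies say nothing about where an unsent one lies.

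Call a block *cheap* if its hidden example is sent and at most $b/16$ of its examples are sent in total. Each block is cheap with probability at most $1/16$. If $Q\le db/64$, success requires at least $d/4$ cheap blocks, which has probability at most $1/4$. Therefore $Q=\Omega(d/\varepsilon)$. □

### 5.2 Learners that Count Errors

Finally, Theorem 1 has no analogue for the general non-realizable model of [4]. This remains so when weights are allowed and only a constant-factor approximation is required.

**Proposition 2.** *Let $C,k\ge1$ be integers and $m=(k+1)(Ck+1)$. There is a family of Learners that minimize the weighted number of errors, each with $k+2$ hypotheses, the best of which makes $k$ errors. An informed Teacher obtains the best hypothesis with one example. A black box Teacher needs at least $(k+1)/2=\Omega(\sqrt{m/C})$ examples to obtain at most $Ck$ errors with probability $1/2$ against each of them.*

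*Proof.* Split $\mathcal X$ into a set $N$ of size $k+1$ and sets $A_1,\dots,A_{k+1}$ of size $Ck$. Pick $e^*\in N$ uniformly at random. The best hypothesis errs on $N\setminus\{e^*\}$, and hypothesis $h_i$ errs on $N\cup A_i$. Sending $e^*$ alone isolates the best hypothesis.

If fewer than $(k+1)/2$ examples are sent, some $A_i$ is untouched. As long as $e^*$ is unsent, the first such $h_i$ has minimum weighted error, and the Learner returns it. These replies do not depend on $e^*$, so $e^*$ is sent with probability less than $1/2$. □
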